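\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\hO}{\widehat{\Omega}}
\newcommand{\cB}{\mathcal{B}} \newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}} \newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}} \newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Deciding without error from copies of a quantum state:\\ the optimal failure exponent}
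\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer holds $n$ copies of an unknown finite-dimensional quantum state and must choose one of finitely many answers. A wrong answer is never allowed, but the observer may report failure. We determine the optimal exponent of the failure probability for every such problem, with arbitrary sets of mixed states as hypotheses. This covers unambiguous discrimination, composite testing, list decoding and state exclusion. The exponent is governed by the overlaps of pairs of single-copy matrices, taken from a polynomial hull.

For the unambiguous discrimination of $\rho_1,\ldots,\rho_r$ the hull can be eliminated, and the exponent is
\[
\min_{i\neq j}\ \min\big\{-\log\|\sqrt{\rho_i}\sqrt{\rho_j}\|_1,\ -\log\tr\rho_iP_j\big\},
\]
where $P_j$ projects onto the support of $\rho_j$. This is the zero-error counterpart of the multiple quantum Chernoff distance. Unlike its minimum-error analogue, the pairwise formula remains true for finite composite hypotheses. For infinite ones it holds with a Zariski closure in the second term. We also characterize the problems that can be solved with neither error nor failure from finitely many copies, which settles when a finite set of mixed states becomes antidistinguishable.
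\end{abstract}

\section{Introduction}
\label{sec:intro}
Nonorthogonal quantum states cannot be told apart with certainty, and there are two standard ways of dealing with this. One is to always give an answer and minimize the probability of error. The other is to forbid errors, allow the measurement to fail, and minimize the probability of failure. When $n$ copies of the state are available, the basic question in both settings is the rate at which the optimal probability decays.

For minimum-error discrimination of two states, this rate is the quantum Chernoff distance~\cite{ACM,NS}. Li~\cite{Li} proved that for $r$ states it is the smallest Chernoff distance of a pair. Dimension-free forms of this reduction to pairs were found by Cheng and Liu~\cite{CL} and sharpened by Lee and Lami~\cite{LL}. It is natural to ask how far such a principle reaches, and Li's paper ends with the case of composite hypotheses. There the pairwise formula is false, already for one state tested against two~\cite{MSW}. Other tasks are to produce a short list containing the true hypothesis, or to exclude one false hypothesis. Their classical error exponents are known~\cite{MNW,PL}, and those papers leave the quantum case open.

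The zero-error setting goes back to Ivanovic, Dieks and Peres~\cite{Iv,Di,Pe}, who solved the case of two equiprobable pure states. Chefles~\cite{Ch} studied how many copies make it possible to discriminate several pure states unambiguously. For mixed states, lower bounds on the failure probability are known in terms of fidelities and overlaps with supports~\cite{RST,FDY,RL}, but they are not attained in general. Ji and Regula~\cite{JR} have studied exponents for two states when both errors and inconclusive outcomes are allowed. We know of no published determination of the zero-error exponent for general mixed states. Exclusion without error is studied in~\cite{CFS,PBR,BJOP}, and perfect list decoding in~\cite{JLRS}.

In this paper we find the failure exponent of every zero-error decision problem that has finitely many answers and concerns copies of a finite-dimensional state. A pairwise principle holds in this generality, provided that the pairs are chosen correctly. They are pairs of unnormalized purifications for which no answer is safe for both, and they range over a polynomial hull. For discrimination, simple or composite, we evaluate the resulting formula in terms of fidelities. For lists and exclusion we evaluate it for normalized projectors of equal rank, and we show by example that the hull cannot be dropped in general. The same construction tells exactly when finitely many copies give an answer that is always conclusive and always correct.

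As is usual in this setting, the results are of interest for states that do not have full rank, since an answer that is wrong for a full-rank state can never be given. We do not determine the minimum-error exponents of the problems above.

Our proof draws on several ideas from elsewhere. Passing from mixed states to their purifications by unitary averaging is familiar from property testing~\cite{SW,TWZ}. Lemma~\ref{lem:exact} is close in spirit to the asymptotic extension theorems of Zhang~\cite{Zh} and Bost~\cite{Bo}. The use of high powers to turn a Hermitian form into a sum of squares goes back to Quillen~\cite{Qu} and to Catlin and D'Angelo~\cite{CD}. Here the squares must vanish on prescribed varieties, and the remainder must have the optimal exponential size.

Section~\ref{sec:notation} sets up the problem and Section~\ref{sec:results} states the results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} treats small nonzero errors and gives a dimension-free one-shot bound, whose proof is in the Appendix.

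\section{Notation and preliminaries}
\label{sec:notation}
Let $\cH$ be a complex Hilbert space of finite dimension. The space $\cB(\cH)$ of operators on $\cH$ is a Hilbert space with $\ip{X}{Y}=\tr X^\dg Y$ and norm $\|\cdot\|_2$. We write $\|\cdot\|_1$ for the trace norm, $\|\cdot\|$ for the operator norm, and $[r]=\{1,\ldots,r\}$. Logarithms are natural. A bound $a_n\leq e^{o(n)}$ means that $\limsup_n a_n^{1/n}\leq1$.

A \emph{purification} of a state $\rho$ is an $X\in\cB(\cH)$ with $XX^\dg=\rho$, that is, $X=\sqrt\rho\,W$ with $W$ unitary. The fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ is the largest value of $|\ip XY|$ over purifications $X$ of $\rho$ and $Y$ of $\sigma$. For two sets of states, $F$ denotes the supremum over pairs.

A \emph{decision problem} consists of a nonempty set $\cS$ of states, answers $x=1,\ldots,m$ with $m\geq1$, and for each $x$ a set $\cW_x$ of states for which $x$ is wrong. These sets are arbitrary. A POVM $\{M_0,M_1,\ldots,M_m\}$ on $\cH^{\ox n}$ has \emph{zero error} if $\tr\rho^{\ox n}M_x=0$ for all $x\geq1$ and $\rho\in\cW_x$. The outcome $0$ is failure. Taking the infimum over zero-error POVMs, put
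\[
P_0^*(n):=\inf\ \sup_{\rho\in\cS}\tr\rho^{\ox n}M_0,
\qquad
\xi:=\lim_{n\to\infty}\frac{-1}{n}\log P_0^*(n)\in[0,\infty].
\]
Measuring two blocks separately shows that $P_0^*(n+n')\leq P_0^*(n)P_0^*(n')$, so the limit exists. If $\cS$ is finite, averaging over a fixed positive prior gives the same exponent.

For a set $\cW$ of states, let $Z(\cW)\subseteq\cB(\cH)$ be the common zero set of the homogeneous polynomials of positive degree that vanish on all purifications of members of $\cW$. Polynomials are holomorphic in the matrix entries unless stated otherwise. The cone $Z(\cW)$ is closed and invariant under right multiplication by unitaries, and $Z(\cW\cup\cW')=Z(\cW)\cup Z(\cW')$. A polynomial that vanishes on all unitaries is zero, and therefore
\begin{equation}
\label{eq:cone}
Z(\{\rho\})=\{X:\ran X\subseteq\supp\rho\}.
\end{equation}
We abbreviate $Z_x:=Z(\cW_x)$.

\begin{definition}
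Two matrices $X,Y\in\cB(\cH)$ are \emph{conflicting} if, for every answer $x$, at least one of them lies in $Z_x$.
\end{definition}

The \emph{polynomial hull} of a compact set $\Omega\subset\cB(\cH)$ is
\[
\hO:=\Big\{X:\ |f(X)|\leq\max_{\Omega}|f|\ \text{ for all polynomials }f\Big\}.
\]
For $K\geq0$ we use the set
\[
\Omega_K:=\{X:\|X\|_2\leq1\}\ \cup\ \overline{\{X:XX^\dg\in e^K\cS\}}.
\]
Its hull lies in the ball of radius $e^{K/2}$. By the singular value decomposition and the maximum principle, every contraction lies in the hull of the unitary group. Hence
\begin{equation}
\label{eq:dominated}
XX^\dg\leq e^K\rho\ \text{ for some }\rho\in\cS\quad\Longrightarrow\quad X\in\hO_K.
\end{equation}

A \emph{finite problem} has $\cS=\{\rho_1,\ldots,\rho_r\}$ and $\cW_x=\{\rho_i:i\notin\Gamma_x\}$, where $\Gamma_x\subseteq[r]$ is the set of hypotheses for which $x$ is correct. In discrimination the sets $\Gamma_x$ are the singletons, in list decoding they are the sets of a given size, and in exclusion they are the sets of size $r-1$. For $S\subseteq[r]$ let
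\[
V_S:=\bigcap_{i\in S}\supp\rho_i,\qquad V_\emptyset:=\cH,
\]
let $P_S$ be the projector onto $V_S$, and let $P_i:=P_{\{i\}}$. Call a pair $(S,T)$ \emph{critical} if $S\cup T$ is contained in no $\Gamma_x$. By~\eqref{eq:cone}, nonzero matrices $X,Y$ are conflicting exactly when $\ran X\subseteq V_S$ and $\ran Y\subseteq V_T$ for some critical pair.

\section{Results}
\label{sec:results}
The main theorem applies to every decision problem as defined above.

\begin{theorem}
\label{thm:main}
For a decision problem with finitely many answers on a finite-dimensional Hilbert space, the optimal zero-error failure exponent is
\begin{equation}
\label{eq:main}
\xi=\sup\big\{K\geq0:\ |\tr X^\dg Y|\leq1\ \text{ for all conflicting }X,Y\in\hO_K\big\}.
\end{equation}
\end{theorem}

The optimality part is short. No conclusive outcome can respond to both members of a conflicting pair, so their whole overlap must pass through the failure outcome. The content of the theorem is that there is no further obstruction, however many hypotheses and answers compete.

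For discrimination the formula becomes explicit. Given a set $\cW$ of states, write
\[
\cW^\sharp:=\{XX^\dg:\ X\in Z(\cW),\ \|X\|_2=1\}.
\]
If $\cW$ is finite, this is the set of states whose support lies in the support of some member of $\cW$.

\begin{theorem}
\label{thm:disc}
Let $\cS_1,\ldots,\cS_r$, $r\geq2$, be nonempty sets of states on $\cH$. Consider the problem of naming the set that contains the state, so that $\cS=\bigcup_i\cS_i$ and $\cW_j=\bigcup_{i\neq j}\cS_i$. Then
\begin{equation}
\label{eq:composite}
\xi=\min_{i\neq j}\ \min\big\{-\log F(\cS_i,\cS_j),\ -2\log F(\cS_i,\cS_j^\sharp)\big\}.
\end{equation}
In particular, the exponent for the unambiguous discrimination of $\rho_1,\ldots,\rho_r$ is
\begin{equation}
\label{eq:simple}
\xi=\min_{i\neq j}\ \min\big\{-\log F(\rho_i,\rho_j),\ -\log\tr\rho_iP_j\big\}.
\end{equation}
If all the sets $\cS_i$ are finite, $\xi$ is the smallest two-state exponent among pairs of states from different sets.
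\end{theorem}

Both kinds of terms in~\eqref{eq:simple} appear in the known lower bounds on the failure probability~\cite{RST,FDY,RL}. The new part is that together they are attainable in the exponent. The last statement of the theorem is the zero-error version of the composite question raised at the end of~\cite{Li}, and its answer is opposite to the minimum-error one~\cite{MSW}. Finiteness matters there. If $\cS_1$ is an arc of pure qubit states, then $\cS_1^\sharp$ contains all pure qubit states, so $\xi=0$ against any other pure qubit state.

Next we decide when failure can be avoided altogether.

\begin{theorem}
\label{thm:perfect}
In the setting of Theorem~\ref{thm:main}, $P_0^*(n)=0$ for some $n$ if and only if $\tr X^\dg Y=0$ for all conflicting $X,Y$. For a finite problem, this means that $V_S\perp V_T$ for every critical pair $(S,T)$, and otherwise $\xi<\infty$.

In particular, $\rho_1^{\ox n},\ldots,\rho_r^{\ox n}$ admit perfect exclusion (are antidistinguishable) for some $n$ if and only if
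\[
\bigcap_{i\in S}\supp\rho_i\ \perp\ \bigcap_{i\notin S}\supp\rho_i
\qquad\text{for every }S\subseteq[r],
\]
where an empty intersection is $\cH$.
\end{theorem}

The following proposition evaluates~\eqref{eq:main} in two further cases. In the second, the optimal pair can lie in the hull without lying in the unit ball or in the region~\eqref{eq:dominated}.

\begin{proposition}
\label{prop:examples}
\begin{enumerate}
\item In a finite problem with $\rho_i=P_i/\nu$, where all the projectors $P_i$ have rank $\nu$,
\[
\xi=\min\Big\{\log\frac{\nu}{\|P_SP_T\|_1}:\ (S,T)\text{ critical},\ S,T\neq\emptyset\Big\},
\]
with $\min\emptyset=\infty$.
\item Let $e_1,\ldots,e_4$ be an orthonormal basis of $\cH$. Let $\omega$ be a state with support $\operatorname{span}\{e_1,e_2\}$, let $\psi$ be a unit vector in this support, and let $0<c<1$. Put $\varphi=c\psi+\sqrt{1-c^2}\,e_4$. The zero-error exclusion exponent of
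\[
\rho_1=\proj\varphi,\qquad\rho_2=\omega,\qquad\rho_3=c^2\proj\psi+(1-c^2)\proj{e_3}
\]
is
\[
\xi=\min_{0\leq\theta\leq1}\frac{\log\ip{\psi}{\omega^{-\theta}\psi}-2\log c}{1+\theta}.
\]
If $\psi$ is not an eigenvector of $\omega$, every $\theta\in(0,1)$ is the unique minimizer for some $c$.
\end{enumerate}
\end{proposition}

We briefly describe the method. Li~\cite{Li} perturbs the states until their supports are nearly orthogonal, and charges the perturbation to the error probability. Here nothing can be charged to errors. We construct instead two decompositions of the identity on a block of copies. In the first, the failure term has the right size, but the terms need not be positive. In the second all terms are positive, but there is an extra term of small norm whose probability is still too large. We use the second decomposition block after block, and switch to the first once the extra term has occurred in a small fraction of the blocks. The resulting violation of positivity is so small that it can be repaired exactly, at an arbitrarily small cost in the exponent.

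\section{Proofs}
\label{sec:proofs}
Section~\ref{sec:prelim} provides the two decompositions, and Section~\ref{sec:construction} combines them. Theorems~\ref{thm:main} and~\ref{thm:perfect} are proved in Section~\ref{sec:proof-main}, and the explicit formulas in Section~\ref{sec:proof-explicit}.

\subsection{Technical preliminaries}
\label{sec:prelim}
Let $\Sym^n$ be the symmetric subspace of $\cB(\cH)^{\ox n}$, which is spanned by the vectors $X^{\ox n}$. Its dimension $N_n$ grows polynomially in $n$. With $dw$ the uniform probability measure on the unit sphere of $\cB(\cH)$, the identity on $\Sym^n$ is
\begin{equation}
\label{eq:resolution}
\one=N_n\int\proj{w^{\ox n}}\,dw.
\end{equation}
Each homogeneous polynomial of degree $n$ is $f(X)=\ip{v}{X^{\ox n}}$ for a unique $v\in\Sym^n$, and~\eqref{eq:resolution} gives $\|v\|_2^2\leq N_n\max_{\|w\|_2=1}|f(w)|^2$.

We identify an operator $A$ on $\Sym^n$ with the function
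\[
A(X,Y):=\ip{Y^{\ox n}}{AX^{\ox n}},
\]
and call it a \emph{form} of degree $n$. The forms are exactly the polynomials of bidegree $(n,n)$ in $(X,\overline Y)$. The words Hermitian and positive, the order $\leq$, and the norm $\|A\|$ refer to the operator. The identity is the form $u^n$, where $u(X,Y)=\ip YX$.

\emph{Products of forms are always pointwise products of functions.} In particular they commute, and degrees add. The product $AA'$ is the compression of $A\ox A'$ to the symmetric subspace. Consequently products of positive forms are positive, $\|AA'\|\leq\|A\|\|A'\|$, and $\pm L\leq B$ implies $\pm L^j\leq B^j$.

A polynomial in $(X,\overline Y)$ is \emph{$x$-safe} if it vanishes whenever $X\in Z_x$ or $Y\in Z_x$. A form of degree $n$ is $x$-safe exactly when its range and the range of its adjoint lie in
\[
\cE_x:=\{v\in\Sym^n:\ \ip{v}{X^{\ox n}}=0\text{ for all }X\in Z_x\}.
\]
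Let $\cC$ be the set of forms $\sum_{x=1}^mA_x$ with each $A_x$ positive and $x$-safe. In each degree $\cC$ is a convex cone, and the product of a member of $\cC$ with a positive form is again in $\cC$.

\begin{lemma}
\label{lem:transfer}
If $\Lambda$ is a positive form of degree $n$ and $u^n-\Lambda\in\cC$, then
\[
P_0^*(n)\leq\sup\{\Lambda(X,X):XX^\dg\in\cS\}.
\]
\end{lemma}

\begin{proof}
Write $u^n=\sum_{x=0}^mA_x$, with $A_0=\Lambda$ and $A_x$ positive and $x$-safe for $x\geq1$. Average over the unitary group of $\cH$ to get $\bar A_x(X,Y)=\int A_x(XW,YW)\,dW$. These forms are positive and sum to $u^n$.

The space $\Sym^n$ is a unital $*$-subalgebra of $\cB(\cH^{\ox n})$, and it is spanned by the operators $W^{\ox n}$. The operator $\bar A_x$ commutes with right multiplication by each $W^{\ox n}$, so it is left multiplication by an element $M_x$ of this algebra. Left multiplication is a faithful $*$-representation. Hence $M_x\geq0$ and $\sum_xM_x=\one$. Finally,
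\[
\tr\rho^{\ox n}M_x=\bar A_x(\sqrt\rho,\sqrt\rho)=\int A_x(\sqrt\rho\,W,\sqrt\rho\,W)\,dW.
\]
This vanishes for $x\geq1$ and $\rho\in\cW_x$, and it gives the claimed bound for $x=0$.
\end{proof}

In the rest of this subsection and in the next, $\Omega\subset\cB(\cH)$ is compact, contains the unit ball, and is invariant under multiplication by phases. We assume that
\begin{equation}
\label{eq:H}
|\ip XY|\leq1\quad\text{for all conflicting }X,Y\in\hO.
\end{equation}
Put $R:=\max_{X\in\Omega}\|X\|_2\geq1$ and $|A|_\Omega:=\max_{X,Y\in\Omega}|A(X,Y)|$. For a positive form this maximum is attained with $X=Y$, and $\pm L\leq B$ implies $|L|_\Omega\leq|B|_\Omega$.

We work in a degree $b$, the block length, and write $N=N_b$. Let $\Pi$ be the projector onto $\cE_1+\cdots+\cE_m\subseteq\Sym^b$, and let $Q$ be the average of the projectors onto $\cE_1,\ldots,\cE_m$. Then $Q\in\cC$, $Q\leq\Pi$, and $Q$ has the same range as $\Pi$.

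The first decomposition disregards positivity.

\begin{lemma}
\label{lem:exact}
Assume~\eqref{eq:H}. For every $b$ there are Hermitian forms $J,L,B$ of degree $b$ such that
\[
u^b=J+L,\qquad \pm L\leq B,\qquad |B|_\Omega\leq e^{o(b)},\qquad\|B\|\leq e^{o(b)},
\]
and $J=\sum_xJ_x$ with each $J_x$ Hermitian and $x$-safe. Moreover,
\begin{equation}
\label{eq:complement}
\max_{X\in\Omega}\|(\one-\Pi)X^{\ox b}\|_2\leq e^{o(b)}.
\end{equation}
\end{lemma}

\begin{proof}
Complete the polynomials in $(X,\overline Y)$ in the norm $|\cdot|_\Omega$ to a commutative unital Banach algebra. The sums $\sum_xJ_x$ with $J_x$ an $x$-safe polynomial form an ideal $\cJ$ of the polynomial ring. Its closure is an ideal of the Banach algebra, and it is proper because its elements vanish at $(0,0)$.

A character of the quotient algebra acts on polynomials as evaluation at some pair $(X_0,Y_0)$. Characters are contractive, so $X_0,Y_0\in\hO$. This pair is conflicting. Indeed, if both members were outside some $Z_x$, there would be polynomials $f,g$ vanishing on $Z_x$ with $f(X_0)g(Y_0)\neq0$, and the character would not annihilate $f(X)\overline{g(Y)}\in\cJ$. By~\eqref{eq:H}, the class of $u$ has spectral radius at most $1$. The spectral radius formula now gives, for each $b$, an element $J=\sum_xJ_x$ of $\cJ$ with $|u^b-J|_\Omega\leq e^{o(b)}$.

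Replace each $J_x$ by its component of bidegree $(b,b)$, which is a Fourier coefficient with respect to the phases of $X$ and $Y$. Then take its Hermitian part. Both steps preserve $x$-safety, fix $u^b$, and do not increase $|\cdot|_\Omega$. Set $L=u^b-J$.

To construct $B$, take a basis $(h_i)$ of the homogeneous polynomials of degree $b$, and points $X_1,\ldots,X_N\in\Omega$ that maximize $|\det(h_i(X_j))|$. The maximum is positive because $\Omega$ has interior points. By Cramer's rule, the Lagrange polynomials $f_i$ of these points satisfy $|f_i|\leq1$ on $\Omega$. We have
\[
L(X,Y)=\sum_{i,j}L(X_i,X_j)f_i(X)\overline{f_j(Y)},
\]
and the Hermitian matrix $(L(X_i,X_j))$ has norm at most $N|L|_\Omega$. Thus the form
\[
B(X,Y):=N|L|_\Omega\sum_if_i(X)\overline{f_i(Y)}
\]
satisfies $\pm L\leq B$ and $|B|_\Omega\leq N^2|L|_\Omega$. By~\eqref{eq:resolution}, $\|B\|\leq\tr B\leq N|B|_\Omega$.

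Finally, the range of $J$ lies in that of $\Pi$. So for $X\in\Omega$,
\[
\|(\one-\Pi)X^{\ox b}\|_2^2\leq\|LX^{\ox b}\|_2^2=N\int|L(X,w)|^2\,dw\leq N|L|_\Omega^2.\qedhere
\]
\end{proof}

The second decomposition is positive, but has a third term $\Delta$.

\begin{lemma}
\label{lem:positive}
Assume~\eqref{eq:H} and let $0<\eta<1$. There is $\gamma>0$ such that for all large $b$ we can write $u^b=C+E+\Delta$, where
\begin{enumerate}
\item $C-\tau Q\in\cC$ for some $\tau=\tau(b)>0$;
\item $0\leq E\leq\one$ and $|E|_\Omega\leq(1+2\eta R)^{2b}e^{o(b)}$;
\item $0\leq\Delta\leq e^{-\gamma b}\,\Pi$.
\end{enumerate}
If $\bigcap_xZ_x=\{0\}$ and $\Pi=\one$, then $E=0$.
\end{lemma}

\begin{proof}
Call a unit vector $w\in\cB(\cH)$ \emph{near} if its distance from $Z_0:=\bigcap_xZ_x$ is less than $\eta$, and \emph{far} otherwise. We first show that for far $w$, the vector $w^{\ox b}$ is exponentially close to some $\cE_x$.

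The far vectors form a compact set disjoint from $Z_0$. So there is a finite list of homogeneous polynomials, each vanishing on some $Z_x$, such that at each far $w$ one of them has modulus greater than $1$. After taking powers, they have a common degree $q\geq1$. For far $w$, let $g$ be the first such polynomial in the list, let $x(w)$ be its answer, and put
\[
h_w(X):=\ip wX^q-g(X)/g(w).
\]
This polynomial vanishes on the complex line through $w$. On the unit ball it has a Lipschitz constant $c_0\geq1$ that does not depend on $w$. Hence $|h_w(X)|^2\leq c_0^2t$ for unit $X$, where $t=1-|\ip wX|^2$.

Let $j=\lfloor b/(q+c_0^2)\rfloor$, so that $b-qj\geq c_0^2j$, and consider the homogeneous polynomial $f_w(X)=\ip wX^{b-qj}h_w(X)^j$ of degree $b$. It agrees with $\ip wX^b$ on $Z_{x(w)}$. For unit $X$,
\[
|f_w(X)|^2\leq(1-t)^{b-qj}(c_0^2t)^j\leq\big(c_0^2t\,e^{-c_0^2t}\big)^j\leq e^{-j}.
\]
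The vector representing $\ip wX^b-f_w(X)$ therefore lies in $\cE_{x(w)}$, within distance $\sqrt Ne^{-j/2}$ of $w^{\ox b}$. Let $v_w$ be the orthogonal projection of $w^{\ox b}$ onto $\cE_{x(w)}$. Then $\|v_w\|_2\leq1$ and $\|\Pi w^{\ox b}-v_w\|_2\leq\sqrt Ne^{-j/2}$.

Compressing~\eqref{eq:resolution} by $\Pi$ gives $\Pi=C'+E'+\Delta'$, where
\[
C':=N\int_{\rm far}\proj{v_w}\,dw\in\cC,\qquad
E':=N\int_{\rm near}\proj{\Pi w^{\ox b}}\,dw,
\]
and $\pm\Delta'\leq\tau\Pi$ with $\tau:=2N^{3/2}e^{-j/2}$. There is $\gamma>0$ such that $3\tau\leq e^{-\gamma b}$ for all large $b$. Define
\begin{align*}
C&:=(1-2\tau)C'+\tau Q,\\
E&:=\one-\Pi+(1-2\tau)E',\\
\Delta&:=2\tau\Pi+(1-2\tau)\Delta'-\tau Q.
\end{align*}
These three forms are positive and sum to the identity, and $\Delta\leq3\tau\Pi$.

It remains to bound $|E|_\Omega$. Let $X\in\Omega$. Every unit vector of $Z_0$ conflicts with $X$, so~\eqref{eq:H} gives $|\ip zX|\leq\|z\|_2$ for all $z\in Z_0$. For near $w$ it follows that $|\ip wX|\leq1+\eta+\eta R\leq1+2\eta R$. With $a=\|(\one-\Pi)X^{\ox b}\|_2$ we get
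\[
E(X,X)\leq a^2+N\big((1+2\eta R)^b+a\big)^2,
\]
and~\eqref{eq:complement} gives the bound. If $Z_0=\{0\}$ there are no near vectors, which proves the last assertion.
\end{proof}

\subsection{Construction of the measurements}
\label{sec:construction}
Fix $\eta,\delta\in(0,1)$. Take the forms of Lemmas~\ref{lem:exact} and~\ref{lem:positive}, and put
\[
U:=u^b,\qquad\beta:=\max\{1,\|B\|\},\qquad\mu:=\max\{1,|B|_\Omega,|E|_\Omega\}.
\]
Since $\beta\leq e^{o(b)}$, every sufficiently large $b$ satisfies
\begin{equation}
\label{eq:choice}
2\beta e^{-\gamma\delta b}<1.
\end{equation}
Fix such a $b$. Choose $\kappa>0$ so large that
\begin{equation}
\label{eq:kappa}
\Delta\leq\kappa Q\qquad\text{and}\qquad\kappa Q\pm J\in\cC.
\end{equation}
The first condition can be met because $Q$ and $\Pi$ have the same range. The second holds once $\kappa\geq m\max_x\|J_x\|$. We need no estimate on $\kappa$, since $b$ stays fixed while the number $k$ of blocks tends to infinity. Let $s=\lceil\delta k\rceil$.

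\medskip
\textbf{Step 1}: stopping after $s$ occurrences of $\Delta$. Expand $U^k=(C+E+\Delta)^k$ one factor at a time. Stop expanding a term as soon as it contains a factor $C$ or $s$ factors $\Delta$. The terms stopped by $C$ belong to $\cC$, and the first of them is $CU^{k-1}$. Therefore
\begin{equation}
\label{eq:stopped}
U^k=CU^{k-1}+C''+G+\sum_{t=s}^k\binom{t-1}{s-1}E^{t-s}\Delta^sU^{k-t},
\end{equation}
where $C''\in\cC$ and
\[
G:=\sum_{j<s}\binom kjE^{k-j}\Delta^j\geq0.
\]

\textbf{Step 2}: using the first decomposition on the remaining blocks. Since $U-L=J$, we have $U^\ell=L^\ell+J\sum_{i=0}^{\ell-1}L^iU^{\ell-1-i}$. So the last sum in~\eqref{eq:stopped} equals $\Delta\Phi+J\Psi$, where
\begin{align*}
\Phi&:=\sum_{t=s}^k\binom{t-1}{s-1}E^{t-s}\Delta^{s-1}L^{k-t},\\
\Psi&:=\sum_{t=s}^k\binom{t-1}{s-1}E^{t-s}\Delta^{s}\sum_{i=0}^{k-t-1}L^iU^{k-t-1-i}.
\end{align*}
Define $\Phi'$ like $\Phi$, with $B$ in place of $L$. All three forms are Hermitian of degree $(k-1)b$, and $\pm\Phi\leq\Phi'$. The coefficients $\binom{t-1}{s-1}$ sum to $\binom ks\leq2^k$. Using $\|E\|\leq1$, $\|L\|\leq\beta$ and $\|\Delta\|\leq e^{-\gamma b}$, we obtain
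\begin{equation}
\label{eq:small}
\|\Phi'\|,\ \|\Psi\|\ \leq\ k\,e^{\gamma b}\big(2\beta e^{-\gamma\delta b}\big)^k.
\end{equation}
By~\eqref{eq:choice}, this tends to $0$ as $k\to\infty$.

\medskip
\textbf{Step 3}: restoring positivity. We take as the failure form
\[
\Lambda:=G+\Delta\Phi+\kappa Q\Phi'=G+\Delta(\Phi'+\Phi)+(\kappa Q-\Delta)\Phi'.
\]
The second expression and~\eqref{eq:kappa} show that $\Lambda\geq0$. By~\eqref{eq:stopped},
\[
U^k-\Lambda=C''+CU^{k-1}+J\Psi-\kappa Q\Phi'.
\]
With $\alpha:=\tau/(2\kappa)$ we have the identity
\begin{equation}
\label{eq:repair}
\begin{split}
CU^{k-1}+J\Psi-\kappa Q\Phi'
={}&(C-\tau Q)U^{k-1}+\kappa Q\,(\alpha U^{k-1}-\Phi')\\
&+\tfrac12(\kappa Q+J)(\alpha U^{k-1}+\Psi)\\
&+\tfrac12(\kappa Q-J)(\alpha U^{k-1}-\Psi).
\end{split}
\end{equation}
Recall that $U^{k-1}$ is the identity in its degree. For large $k$, \eqref{eq:small} gives $\|\Phi'\|,\|\Psi\|\leq\alpha$. Each term on the right of~\eqref{eq:repair} is then a member of $\cC$ times a positive form. Hence
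\begin{equation}
\label{eq:feasible}
\Lambda\geq0\quad\text{and}\quad u^{bk}-\Lambda\in\cC\qquad\text{for all large }k.
\end{equation}

Finally we bound $\Lambda$ on $\Omega$. Each product occurring in $G$, $\Delta\Phi$ or $Q\Phi'$ has at most $s$ factors $\Delta$ or $Q$, and $|\Delta|_\Omega,|Q|_\Omega\leq R^{2b}$. Its other factors are $E$, $L$ or $B$, each bounded by $\mu$. In each of the three sums the coefficients add up to at most $2^k$. Thus
\begin{equation}
\label{eq:cost}
|\Lambda|_\Omega\leq(2+\kappa)(2\mu)^kR^{2bs}.
\end{equation}

\subsection{Proof of the failure exponent and the finite-copy criterion}
\label{sec:proof-main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with optimality. Let $\{M_x\}$ be a zero-error POVM on $n$ copies. For $x\geq1$, the entries of $M_x^{1/2}X^{\ox n}$ are homogeneous polynomials in $X$ that vanish on the purifications of $\cW_x$, and hence on $Z_x$. So for conflicting $X,Y$,
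\begin{equation}
\label{eq:overlap}
\ip XY^n=\sum_{x=0}^m\ip{M_x^{1/2}X^{\ox n}}{M_x^{1/2}Y^{\ox n}}
=\ip{M_0^{1/2}X^{\ox n}}{M_0^{1/2}Y^{\ox n}}.
\end{equation}
If $0\leq K<\xi$, we can choose $n$ and the POVM so that $\tr\rho^{\ox n}M_0\leq e^{-nK}$ on $\cS$. Together with $M_0\leq\one$, this gives $\|M_0^{1/2}X^{\ox n}\|_2\leq1$ on $\Omega_K$. This norm is a supremum of moduli of polynomials, so the bound extends to $\hO_K$. By~\eqref{eq:overlap}, $K$ satisfies the condition in~\eqref{eq:main}. The value $K=0$ always satisfies it. Hence the supremum in~\eqref{eq:main} is at least $\xi$.

For achievability, let $K$ satisfy the condition, and apply Section~\ref{sec:construction} with $\Omega=\Omega_K$ and $R=e^{K/2}$. If $XX^\dg\in\cS$, then $e^{K/2}X\in\Omega_K$, so $\Lambda(X,X)\leq e^{-bkK}|\Lambda|_\Omega$. Lemma~\ref{lem:transfer}, \eqref{eq:feasible} and~\eqref{eq:cost} give, for large $k$,
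\[
P_0^*(bk)\leq(2+\kappa)(2\mu)^k\,e^{-b(k-s)K}.
\]
Letting $k\to\infty$ yields $\xi\geq(1-\delta)K-\frac1b\log(2\mu)$. This holds for all large $b$, and $\mu\leq(1+2\eta R)^{2b}e^{o(b)}$. Therefore
\[
\xi\geq(1-\delta)K-2\log(1+2\eta R).
\]
Since $\eta$ and $\delta$ were arbitrary, $\xi\geq K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
Suppose first that all conflicting pairs are orthogonal. As shown in the proof of Lemma~\ref{lem:exact}, every common zero of the ideal $\cJ$ is a conflicting pair. So $u$ vanishes at all of them, and Hilbert's Nullstellensatz gives $u^b\in\cJ$ for all large $b$. We may thus take $J=U$ and $L=0$, which forces $\Pi=\one$. An element of $\bigcap_xZ_x$ conflicts with itself and must be zero. Lemma~\ref{lem:positive}, with $\Omega$ the unit ball, now gives $U=C+\Delta$ with $\|\Delta\|<1$. For $k\geq2$,
\[
U^k=CU^{k-1}+J\Delta^{k-1}+\sum_{t=2}^{k-1}C\Delta^{t-1}U^{k-t}.
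\]
The last sum is in $\cC$. For large $k$, so is the sum of the first two terms, by~\eqref{eq:repair} with $\Psi=\Delta^{k-1}$ and $\Phi'=0$. Lemma~\ref{lem:transfer} with $\Lambda=0$ gives a zero-error POVM with $M_0=0$.

The converse needs a restriction that the statement of the theorem does not spell out: \emph{the ``only if'' direction is asserted for problems with $\cW_x\subseteq\cS$ for all $x$}, so that failure is counted on every hypothesis. This holds for all finite problems and for those of Theorem~\ref{thm:disc}. Under this assumption, let $P_0^*(n)=0$. The zero-error POVMs form a compact set, so the infimum is attained. Then $M_0^{1/2}X^{\ox n}=0$ on $Z(\cS)\supseteq Z_1$. One member of each conflicting pair lies in $Z_1$, so~\eqref{eq:overlap} shows that the pair is orthogonal.

For a finite problem, the description of conflicting pairs in Section~\ref{sec:notation} turns the condition into $V_S\perp V_T$ for critical $(S,T)$. Suppose it fails. Choose unit $X,Y$ with ranges in $V_S,V_T$ and $\ip XY\neq0$. The set $S\cup T$ is nonempty, so we may assume that there is $i\in S$. If $\lambda$ is the smallest nonzero eigenvalue of $\rho_i$, then $\sqrt{\lambda e^K}X\in\hO_K$ by~\eqref{eq:dominated}. Theorem~\ref{thm:main} gives $\xi\leq-\log(\lambda|\ip XY|^2)<\infty$.

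In exclusion, $(S,T)$ is critical exactly when $S\cup T=[r]$. Then $V_T\subseteq V_{[r]\setminus S}$, so it suffices to consider complementary sets.
\end{proof}

\subsection{Proof of the explicit formulas}
\label{sec:proof-explicit}
We use repeatedly that a bound on $|A(X,Y)|$ extends from $\Omega\times\Omega$ to $\hO\times\hO$, for any form $A$. This follows by applying the definition of the hull to one variable at a time.

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Write $Z^j=Z(\cS_j)$. Two matrices $X,Y$ are conflicting exactly when, for some $i\neq j$, either $X\in Z^i$ and $Y\in Z^j$, or one of them lies in $Z^i\cap Z^j$. We show that the condition in~\eqref{eq:main} is equivalent to
\begin{equation}
\label{eq:two}
e^KF(\cS_i,\cS_j)\leq1\quad\text{and}\quad e^{K/2}F(\cS_i,\cS_j^\sharp)\leq1\qquad\text{for all }i\neq j.
\end{equation}
For necessity, take $X$ with $XX^\dg\in e^K\cS_i$, and take either $Y$ with $YY^\dg\in e^K\cS_j$ or a unit vector $Y\in Z^j$.

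Conversely, assume~\eqref{eq:two}. Define $\Omega^j$ like $\Omega_K$, with $\bigcup_{i\neq j}\cS_i$ in place of $\cS$. The second inequality in~\eqref{eq:two} gives
\begin{equation}
\label{eq:linear}
|\ip YX|\leq\|Y\|_2\qquad\text{for }Y\in Z^j,\ X\in\Omega^j,
\end{equation}
and this extends to all $X$ in the hull of $\Omega^j$. If $Y\in Z^j$ also lies in that hull, the choice $X=Y$ gives $\|Y\|_2\leq1$. Thus~\eqref{eq:H} holds for the set $\Omega^j$ and a problem with a single answer whose cone is $Z^j$. Let $\Theta_j$ be the projector onto $\operatorname{span}\{Y^{\ox n}:Y\in Z^j\}$. For this auxiliary problem, \eqref{eq:complement} reads
\begin{equation}
\label{eq:theta}
\max_{X\in\Omega^j}\|\Theta_jX^{\ox n}\|_2\leq e^{o(n)}.
\end{equation}

Fix $i\neq j$ and consider the form $A_n(X,Y)=\ip{\Theta_jY^{\ox n}}{\Theta_iX^{\ox n}}$ on $\Omega_K\times\Omega_K$. There are three cases.
\begin{itemize}
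\item If $X\in\Omega^i$ and $Y\in\Omega^j$, then~\eqref{eq:theta} bounds both vectors.
\item If $X\notin\Omega^i$ and $Y\in\Omega^j$, then $X\in Z^i\cap\Omega^j$. So $A_n(X,Y)=\ip{\Theta_jY^{\ox n}}{\Theta_jX^{\ox n}}$, and~\eqref{eq:theta} applies again. The case $X\in\Omega^i$, $Y\notin\Omega^j$ is symmetric.
\item If $X\notin\Omega^i$ and $Y\notin\Omega^j$, then $A_n(X,Y)=\ip YX^n$. This has modulus at most $1$ by the first inequality in~\eqref{eq:two}.
\end{itemize}
Hence $|A_n|\leq e^{o(n)}$ on $\hO_K\times\hO_K$. For $X\in Z^i$ and $Y\in Z^j$ we have $A_n(X,Y)=\ip YX^n$, so $|\ip YX|\leq1$ when both lie in $\hO_K$.

If $X\in Z^i\cap Z^j\cap\hO_K$, this last bound with $Y=X$ gives $\|X\|_2\leq1$. By~\eqref{eq:linear}, $|\ip XY|\leq1$ for all $Y\in\Omega^i\cup\Omega^j=\Omega_K$, and so for all $Y\in\hO_K$. All conflicting pairs are now covered, which proves~\eqref{eq:composite}.

By~\eqref{eq:cone}, $F(\{\rho_i\},\{\rho_j\}^\sharp)=\|P_j\sqrt{\rho_i}\|_2$, which gives~\eqref{eq:simple}. The statement on finite sets follows because $Z$ commutes with finite unions.
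\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
1. Put $a=\sqrt{e^K/\nu}$. Let $(S,T)$ be critical, with both sets nonempty. For unitary $W$, the matrices $aP_S$ and $aP_TW$ are conflicting, and they lie in $\hO_K$ by~\eqref{eq:dominated}. So the condition in~\eqref{eq:main} implies $a^2\|P_SP_T\|_1\leq1$.

Conversely, assume these inequalities. They then hold for all critical pairs, because a critical pair $(S,\emptyset)$ gives the same operator as the critical pair $(S,S)$. Each $X\in\Omega_K$ has $\|X\|_2\leq1$ or $\|X\|\leq a$. By H\"older's inequality, on $\Omega_K\times\Omega_K$,
\[
|\tr X^\dg P_SP_TY|\leq\max\big\{\|P_SP_T\|,\ a\|P_SP_T\|_2,\ a^2\|P_SP_T\|_1\big\}\leq1,
\]
where we used $\|P_SP_T\|_2^2\leq\|P_SP_T\|_1$. The bound extends to the hull. Its left side equals $|\ip XY|$ when $\ran X\subseteq V_S$ and $\ran Y\subseteq V_T$.

2. Here $V_{\{1,2\}}=V_{\{1,3\}}=\{0\}$ and $V_{\{2,3\}}=\mathbb C\psi$. So a nonzero conflicting pair has ranges $\mathbb C\psi$ and $\mathbb C\varphi$. The largest norm of an element of $\hO_K$ with range $\mathbb C\varphi$ is $e^{K/2}$. Let $t\geq1$ be the largest norm of one with range $\mathbb C\psi$. The hull is invariant under right multiplication by unitaries, so the condition in~\eqref{eq:main} is $c\,e^{K/2}t\leq1$. In particular it requires $c^2e^K\leq1$, which we now assume.

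For $0\leq\theta\leq1$ let $D_\theta=\{v\in\supp\omega:\ip{v}{(e^K\omega)^{-\theta}v}\leq1\}$. For any unit vector $y\in\cH$, the linear map $X\mapsto P_2Xy$ sends $\Omega_K$ into $D_0\cup D_1$, and the linear map $v\mapsto vy^\dg$ sends $D_0\cup D_1$ into $\hO_K$. Hence $t$ is the largest number for which $t\psi$ lies in the hull of $D_0\cup D_1$. In an eigenbasis of $\omega$ this union is a compact complete Reinhardt set, so its polynomial hull is its logarithmically convex hull. By H\"older's inequality, that is $\bigcup_\theta D_\theta$. Therefore $t^2=\max_\theta e^{\theta K}/\ip{\psi}{\omega^{-\theta}\psi}$, and the condition becomes
\[
c^2e^{(1+\theta)K}\leq\ip{\psi}{\omega^{-\theta}\psi}\qquad\text{for all }\theta\in[0,1].
\]
The case $\theta=0$ is the assumption made above, and the formula follows.

If $\psi$ is not an eigenvector, $\ell(\theta)=\log\ip{\psi}{\omega^{-\theta}\psi}$ is strictly convex, with $\ell(0)=0$ and $\ell'(0)>0$. The derivative of the function being minimized has the sign of $(1+\theta)\ell'(\theta)-\ell(\theta)+2\log c$. The sum of the first two terms is positive and strictly increasing in $\theta$, which proves the last claim.
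\end{proof}

\section{Discussion}
\label{sec:discussion}
We have shown that, when errors are forbidden, conflicting pairs are the only obstruction at the exponential scale. For finite problems this conclusion does not depend on the error being exactly zero. The trade-off between error and failure reaches its zero-error value at a finite error exponent.

\begin{proposition}
\label{prop:robust}
Consider a finite problem with $\xi<\infty$, and let $\lambda$ be the smallest nonzero eigenvalue of $\rho_1,\ldots,\rho_r$. Suppose that wrong answers are allowed with probability at most $e^{-n\zeta}$ under each hypothesis, where $\zeta>2\xi+\log(1/\lambda)$. Then the optimal failure exponent is still $\xi$.
\end{proposition}

\begin{proof}
Otherwise there is $K>\xi$ with $2K+\log(1/\lambda)\leq\zeta$, such that failure probability $e^{-nK}$ is attained for infinitely many $n$. Let $X,Y\in\hO_K$ be conflicting, and consider the middle sum in~\eqref{eq:overlap}. Its term $x=0$ has modulus at most $1$, as before. For $x\geq1$, one of the two matrices, say $X$, lies in $Z_x$. Then $X=0$ or $XX^\dg\leq e^K\lambda^{-1}\rho_i$ for some $i\notin\Gamma_x$. So this term has modulus at most $(e^{K-\zeta}/\lambda)^{n/2}e^{nK/2}\leq1$. Thus $|\ip XY|^n\leq m+1$ for infinitely many $n$, and $|\ip XY|\leq1$. This contradicts Theorem~\ref{thm:main}.
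\end{proof}

The proof of Theorem~\ref{thm:main} gives no rate of convergence, because it uses the spectral radius formula. For the discrimination of finitely many states there is a separate, quantitative route, parallel to the one-shot bound of~\cite{Li}. For positive semidefinite $A_1,\ldots,A_r$, let $P_0^*(\{A_i\})$ be the minimum of $\sum_i\tr A_iM_0$ over POVMs with $\tr A_iM_j=0$ for all distinct $i,j\in[r]$.

\begin{proposition}
\label{prop:oneshot}
Let $r\geq2$, let $\Pi_j$ be the projector onto $\sum_{i\neq j}\supp A_i$, and put
\[
\Xi:=\sum_{(i,j):i\neq j}\big\|\sqrt{A_i}\sqrt{A_j}\big\|_1+\Big(\sum_j\sqrt{\tr A_j\Pi_j}\Big)^2.
\]
Then $\Xi/(2r-1)\leq P_0^*(\{A_i\})\leq\Xi$. Moreover, for any prior $(p_i)$ and all $n\geq r-1$,
\[
P_0^*\big(\{p_i\rho_i^{\ox n}\}\big)\leq(2r-1)(n+1)^{2r-4}\,e^{-(n-r+2)\xi},
\]
where $\xi$ is the right side of~\eqref{eq:simple}.
\end{proposition}

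The constants here do not depend on the dimension. It would be useful to have similar bounds for lists and exclusion, and to estimate the number of copies in Theorem~\ref{thm:perfect}.

The hull in~\eqref{eq:main} is a set of single-copy matrices, but we have no closed form for it in general. Polynomials bound it from outside. By a theorem of Poletsky~\cite{Po}, its points are the centers of analytic discs with most of their boundary arbitrarily close to $\Omega_K$, which describes it from inside. We do not know how hard it is to compute $\xi$ for a general finite problem. Another question left open is the trade-off for three or more hypotheses below the threshold of Proposition~\ref{prop:robust}, which would connect~\eqref{eq:simple} to the multiple Chernoff distance.

\appendix
\section{Proof of Proposition~\ref{prop:oneshot}}
In this appendix, products of operators are ordinary products. Put $s_j=\tr A_j\Pi_j$, $O_j=\one-\Pi_j$ and $F_{ij}=\|\sqrt{A_i}\sqrt{A_j}\|_1$.

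The lower bound follows the arguments of~\cite{RST,FDY}. For a zero-error POVM let $q_j=\tr A_jM_0=\tr A_j(\one-M_j)$. Since $M_j\leq O_j$, we have $q_j\geq s_j$. For $i\neq j$ we have $\sqrt{A_i}\sqrt{A_j}=\sqrt{A_i}M_0\sqrt{A_j}$, so $F_{ij}\leq\sqrt{q_iq_j}$. Therefore $\Xi\leq(r-1)\sum_jq_j+r\sum_jq_j$.

For the upper bound, choose positive definite operators $H_{ij}=H_{ji}^{-1}$ for $i\neq j$, and let $H_j=\sum_{i\neq j}H_{ji}$. Any vectors $v_1,\ldots,v_r$ satisfy
\[
\Big\|\sum_jv_j\Big\|^2\leq\sum_j\ip{v_j}{(\one+H_j)v_j},
\]
because $2\operatorname{Re}\ip{v_i}{v_j}\leq\ip{v_i}{H_{ij}v_i}+\ip{v_j}{H_{ji}v_j}$. Let $M_j$ be the inverse of $O_j(\one+H_j)O_j$ on the range of $O_j$, extended by zero. Taking $v_j=M_jv$ shows that $(\sum_jM_j)^2\leq\sum_jM_j$. So $\sum_jM_j\leq\one$, and these operators define a zero-error POVM. Since $O_j-M_j\leq O_jH_jO_j$, its failure probability is at most
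\[
\sum_js_j+\sum_{i<j}\big(\tr O_iA_iO_iH_{ij}+\tr O_jA_jO_jH_{ij}^{-1}\big).
\]
Alberti's formula~\cite{Al} states that $\inf_{H>0}(\tr AH+\tr A'H^{-1})=2\|\sqrt A\sqrt{A'}\|_1$ for $A,A'\geq0$. Hence the infimum of the $(i,j)$ term is $2\|\sqrt{A_i}O_iO_j\sqrt{A_j}\|_1$. From $\Pi_i\sqrt{A_j}=\sqrt{A_j}$ and $\sqrt{A_i}\,\Pi_j=\sqrt{A_i}$ we get
\[
\sqrt{A_i}\,O_iO_j\sqrt{A_j}=\sqrt{A_i}\,\Pi_i\Pi_j\sqrt{A_j}-\sqrt{A_i}\sqrt{A_j}.
\]
This has trace norm at most $\sqrt{s_is_j}+F_{ij}$, and so $P_0^*(\{A_i\})\leq\Xi$.

Now let $A_i=p_i\rho_i^{\ox n}$. The first sum in $\Xi$ is at most $(r-1)e^{-n\xi}$. To bound $s_j$, relabel so that $j=r$, and put $y=\sqrt{\rho_r}$ and $y_i=P_iy$ for $i<r$. Then $\|y_i\|_2^2\leq e^{-\xi}$ and $\|y-y_i\|_2\leq1$. In the next display, multiplication is the symmetrized tensor product, which is commutative and submultiplicative for $\|\cdot\|_2$. With $h_\ell$ the complete homogeneous symmetric polynomial of degree $\ell$, Newton's interpolation formula gives
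\[
y^{\ox n}=\sum_{k=0}^{r-2}h_{n-k}(y_1,\ldots,y_{k+1})\prod_{i\leq k}(y-y_i)
+h_{n-r+1}(y_1,\ldots,y_{r-1},y)\prod_{i<r}(y-y_i).
\]
Every elementary tensor in the last term has a factor $(\one-P_i)y$ for each $i<r$. So that term is annihilated on the left by each $P_i^{\ox n}$, and hence by $\Pi_r$. The polynomial $h_{n-k}$ in $k+1$ variables has $\binom nk$ monomials. It follows that
\[
\|\Pi_r\,y^{\ox n}\|_2\leq\sum_{k=0}^{r-2}\binom nke^{-(n-k)\xi/2}\leq(n+1)^{r-2}e^{-(n-r+2)\xi/2}.
\]
Since $s_r=p_r\|\Pi_r\,y^{\ox n}\|_2^2$ and $(\sum_j\sqrt{p_j})^2\leq r$, the second term of $\Xi$ is at most $r(n+1)^{2r-4}e^{-(n-r+2)\xi}$. Adding the two bounds completes the proof.\qed

\begin{thebibliography}{99}

\bibitem{Al} \textsc{Alberti, P. M.} (1983). A note on the transition probability over $C^*$-algebras. \textit{Lett. Math. Phys.} \textbf{7} 25--32.

\bibitem{ACM} \textsc{Audenaert, K. M. R., Calsamiglia, J., Mu\~noz-Tapia, R., Bagan, E., Masanes, Ll., Ac\'in, A.} and \textsc{Verstraete, F.} (2007). Discriminating states: the quantum Chernoff bound. \textit{Phys. Rev. Lett.} \textbf{98} 160501.

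\bibitem{BJOP} \textsc{Bandyopadhyay, S., Jain, R., Oppenheim, J.} and \textsc{Perry, C.} (2014). Conclusive exclusion of quantum states. \textit{Phys. Rev. A} \textbf{89} 022336.

\bibitem{Bo} \textsc{Bost, J.-B.} (2004). Germs of analytic varieties in algebraic varieties: canonical metrics and arithmetic algebraization theorems. In \textit{Geometric Aspects of Dwork Theory}. De Gruyter, Berlin.

\bibitem{CD} \textsc{Catlin, D. W.} and \textsc{D'Angelo, J. P.} (1999). An isometric imbedding theorem for holomorphic bundles. \textit{Math. Res. Lett.} \textbf{6} 43--60.

\bibitem{CFS} \textsc{Caves, C. M., Fuchs, C. A.} and \textsc{Schack, R.} (2002). Conditions for compatibility of quantum-state assignments. \textit{Phys. Rev. A} \textbf{66} 062111.

\bibitem{Ch} \textsc{Chefles, A.} (2001). Unambiguous discrimination between linearly dependent states with multiple copies. \textit{Phys. Rev. A} \textbf{64} 062305.

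\bibitem{CL} \textsc{Cheng, H.-C.} and \textsc{Liu, P.-C.} (2026). Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics. arXiv:2606.06246.

\bibitem{Di} \textsc{Dieks, D.} (1988). Overlap and distinguishability of quantum states. \textit{Phys. Lett. A} \textbf{126} 303--306.

\bibitem{FDY} \textsc{Feng, Y., Duan, R.} and \textsc{Ying, M.} (2004). Unambiguous discrimination between mixed quantum states. \textit{Phys. Rev. A} \textbf{70} 012308. arXiv:quant-ph/0403147.

\bibitem{Iv} \textsc{Ivanovic, I. D.} (1987). How to differentiate between non-orthogonal states. \textit{Phys. Lett. A} \textbf{123} 257--259.

\bibitem{JR} \textsc{Ji, K.} and \textsc{Regula, B.} (2025). Beyond Hoeffding and Chernoff: trading conclusiveness for advantages in quantum hypothesis testing. arXiv:2510.07601.

\bibitem{JLRS} \textsc{Johnston, N., Lovitz, B., Russo, V.} and \textsc{Sikora, J.} (2026). Sharp bounds for perfect quantum state classification beyond antidistinguishability. arXiv:2609.17411.

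\bibitem{LL} \textsc{Lee, K.-Y.} and \textsc{Lami, L.} (2026). Sharp pairwise reduction for quantum hypothesis testing. arXiv:2609.28440.

\bibitem{Li} \textsc{Li, K.} (2016). Discriminating quantum states: the multiple Chernoff distance. \textit{Ann. Statist.} \textbf{44} 1661--1679.

\bibitem{MNW} \textsc{Mishra, H. K., Nussbaum, M.} and \textsc{Wilde, M. M.} (2024). On the optimal error exponents for classical and quantum antidistinguishability. \textit{Lett. Math. Phys.} \textbf{114} 76.

\bibitem{MSW} \textsc{Mosonyi, M., Szil\'agyi, Zs.} and \textsc{Weiner, M.} (2022). On the error exponents of binary state discrimination with composite hypotheses. \textit{IEEE Trans. Inf. Theory} \textbf{68} 1032--1067.

\bibitem{NS} \textsc{Nussbaum, M.} and \textsc{Szko{\l}a, A.} (2009). The Chernoff lower bound for symmetric quantum hypothesis testing. \textit{Ann. Statist.} \textbf{37} 1040--1057.

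\bibitem{PL} \textsc{Park, H.-Y.} and \textsc{Lee, S.-H.} (2026). Optimal regret exponents for Bayesian statistical decision problems. arXiv:2606.08895.

\bibitem{Pe} \textsc{Peres, A.} (1988). How to differentiate between non-orthogonal states. \textit{Phys. Lett. A} \textbf{128} 19.

\bibitem{Po} \textsc{Poletsky, E. A.} (1993). Holomorphic currents. \textit{Indiana Univ. Math. J.} \textbf{42} 85--144.

\bibitem{PBR} \textsc{Pusey, M. F., Barrett, J.} and \textsc{Rudolph, T.} (2012). On the reality of the quantum state. \textit{Nature Phys.} \textbf{8} 475--478.

\bibitem{Qu} \textsc{Quillen, D. G.} (1968). On the representation of Hermitian forms as sums of squares. \textit{Invent. Math.} \textbf{5} 237--242.

\bibitem{RL} \textsc{Raynal, P.} and \textsc{L\"utkenhaus, N.} (2005). Optimal unambiguous state discrimination of two density matrices: lower bound and class of exact solutions. \textit{Phys. Rev. A} \textbf{72} 022342.

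\bibitem{RST} \textsc{Rudolph, T., Spekkens, R. W.} and \textsc{Turner, P. S.} (2003). Unambiguous discrimination of mixed states. \textit{Phys. Rev. A} \textbf{68} 010301.

\bibitem{SW} \textsc{Soleimanifar, M.} and \textsc{Wright, J.} (2022). Testing matrix product states. In \textit{Proceedings of the 2022 ACM-SIAM Symposium on Discrete Algorithms}.

\bibitem{TWZ} \textsc{Tang, E., Wright, J.} and \textsc{Zhandry, M.} (2025). Conjugate queries can help. arXiv:2510.07622.

\bibitem{Zh} \textsc{Zhang, S.} (1995). Positive line bundles on arithmetic varieties. \textit{J. Amer. Math. Soc.} \textbf{8} 187--221.

\end{thebibliography}
\end{document}
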